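# How far the variance of the tail empirical process stays conservative after a generalized Pareto fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rootzén (2009) found the Gaussian limit of the tail empirical process of a mixing sequence, and suggested that its variance would remain conservative when the scale parameter is estimated. We determine how far this holds for pointwise limit variances, for shape parameters $\gamma>-1/2$ and fits with the usual first order expansion. Under Rootzén's conditions alone it fails: in a 1-dependent example a likelihood fit turns a zero variance into a positive one. If the limit covariance is unchanged when the level is raised, it holds for the likelihood fit of the scale with known shape. If the shape is fitted too, it holds for all such sequences exactly down to an explicit conditional tail probability. This is always below $0.002$, and is about $1.1\times10^{-4}$ for $\gamma=0$. Further out, moving maxima give counterexamples, but within this class of sequences the variance never grows by more than one third.

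*MSC:* primary 60G70; secondary 62G32; 60E15

*Keywords:* Clustering of extremes; Estimated parameters; Probability plot; Moving maxima; Motzkin–Straus argument

## 1. Introduction

This paper asks how far the limit theory of Rootzén [12] can be carried over to a fitted tail. The question comes from the diagnostic plots of the Peaks over Thresholds method, which compare the empirical tail with a fitted generalized Pareto (GP) tail. For independent data a likelihood fit reduces the variance of the difference, so error bars which ignore the fit are safe. For clustered extremes the usual argument breaks down, since the likelihood being maximized is not that of the data.

To describe the results, let $\{\xi_i\}$ be stationary with continuous marginal d.f. $F$, and put $\bar F=1-F$. Let the levels $u_n$ satisfy $\bar F(u_n)\to0$ and $c_n=n\bar F(u_n)\to\infty$, and assume that
$$T_n(x)=\frac{\bar F(u_n+x\sigma_n)}{\bar F(u_n)}\to T(x)=(1+\gamma x)_+^{-1/\gamma}.\tag{1.1}$$
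Throughout, $\gamma>-1/2$, and formulas are read as limits at $\gamma=0$. Let $\xi_{[c_n]}$ be the $[c_n]$-th largest of $\xi_1,\dots,\xi_n$, and write
$$\hat T_n(x)=\frac1{c_n}\sum_{i=1}^n1\{\xi_i>\xi_{[c_n]}+x\sigma_n\},\qquad T_n^*(x)=\frac{\bar F(\xi_{[c_n]}+x\sigma_n)}{\bar F(\xi_{[c_n]})}.$$
Under the conditions recalled in Section 2, Theorems 2.1 and 3.1 of [12] show that the tail empirical process at the level $u_n$ has a continuous centered Gaussian limit $G$, and that
$$\sqrt{c_n}\,(\hat T_n(x)-T_n^*(x))\xrightarrow{d}G(x)-T(x)G(0).\tag{1.2}$$
Section 4(vi) of [12] suggests that estimating $\sigma_n$ would change the variance in (1.2) only moderately, and that ignoring the change would be conservative.

We first show that the conditions of [12] do not imply this (Theorem 2.1). We then add the assumption that the limit covariance does not change when the level is raised. The variance in (1.2) is then conservative for the likelihood fit of the scale (Theorem 2.2). This does not extend to simultaneous bands, and the reduction in variance can be by an arbitrarily large factor (Proposition 2.3).

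The main result, Theorem 3.1, concerns the fit of both scale and shape, under the same added assumption. It gives the exact set of $x$ at which (1.2) is conservative whatever the clustering. At every other $x$ there is a counterexample whose clusters lie on a lattice in the exponential scale. An inequality for finite point sets shows that no other clustering fails sooner.

For independent data, the reduction of variance by an efficient fit goes back to Durbin [7] and Pierce [11]. The tail version with fitted parameters is treated by Drees, de Haan and Li [5]. For dependent data, Drees [2,3] obtained expansions of the estimators, and later work extends the limit theorems to cluster functionals [6] and verifies them for Markov models [9]. We know of no earlier comparison of the two variances for clustered extremes. Our point set inequality uses the mass shifting argument of Motzkin and Straus [10]. Inequalities similar to Lemma 6.1 appear in Alon and Yuster [1].

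Sections 2 and 3 state the results, and Section 4 discusses the conditions and examples. Section 5 states the point set inequality, and Section 6 contains the proofs. The example for Theorem 2.1 is in the appendix.

## 2. Fitting the scale

We assume throughout that the conditions of [12, Theorem 3.1] hold. One version of them is as follows. Let $\ell_n=o(r_n)$ and $r_n=o(n)$, and let $N_n(x,y)$ count the $i\le r_n$ with $x<(\xi_i-u_n)/\sigma_n\le y$. For some $\epsilon>0$, and for arguments between $-\epsilon$ and the right endpoint of $T$, one requires:

**C1** $\quad EN_n(x,y)^p\le Kr_n\bar F(u_n)|x-y|$ on compact sets, for some $p>2$.

**C2** $\quad\beta_n(\ell_n)n/r_n\to0$, where $\beta_n$ are the coefficients of absolute regularity.

**C3** $\quad\operatorname{Cov}(N_n(x,\infty),N_n(y,\infty))/(r_n\bar F(u_n))\to r(x,y)$.

One also requires $T_n'\to T'$ uniformly near $0$. (Our C1 is called C1.1 in [12].) Then (1.2) holds, $G$ has covariance $r$, and $r_n\bar F(u_n)$ is bounded [12, Section 4(i)]. Our variance bounds use only (1.1), C3, this boundedness and the continuity of $r$, so they also cover the strong mixing version in [12].

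We work on the exponential scale $x=H(t)=(e^{\gamma t}-1)/\gamma$, where $T(x)=e^{-t}$. Put
$$\kappa=1+2\gamma,\qquad\rho(s,t)=r(H(s),H(t)),\qquad 1_t=1_{(t,\infty)}.$$
Let $\mu$ be the standard exponential law, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. Define a linear map $W$ by $W(1_t)=G(H(t))$ and, for smooth $f$, by
$$W(f)=f(0)G(0)+\int_0^\infty f'(u)G(H(u))\,du.$$
In all cases below $\rho(u,u)=O(e^{-u})$, so the integral exists if $f'(u)=O(e^{\eta u})$ for some $\eta<1/2$.

The normalized GP score for the scale, and its tail integral, are
$$\phi_1(u)=\sqrt\kappa\Big\{(1+\gamma)\frac{1-e^{-\gamma u}}\gamma-1\Big\},\qquad a(t)=\langle\phi_1,1_t\rangle=\sqrt\kappa\,e^{-t}\,\frac{1-e^{-\gamma t}}\gamma .$$
Let $\mathcal S_0$ be the constants and $\mathcal S_1=\operatorname{span}\{1,\phi_1\}$. Adding the score for the shape gives $\mathcal S_2=\operatorname{span}\{1,u,e^{-\gamma u}\}$, or $\operatorname{span}\{1,u,u^2\}$ if $\gamma=0$. With $\Pi_i$ the orthogonal projection on $\mathcal S_i$, set
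$$X_i(t)=W(1_t-\Pi_i1_t),\qquad v_i(t)=\operatorname{Var}X_i(t),\qquad i=0,1,2.$$
Thus $X_0$ is the limit in (1.2).

Let $T_{n,1}$ be the GP tail function fitted by maximum likelihood to the normalized excesses over $\xi_{[c_n]}$, with $\gamma$ known. Let $T_{n,2}$ be the fit with $\gamma$ estimated too. Their usual first order expansion is

**E** $\quad\sqrt{c_n}\,(T_{n,i}-T_n^*)(H(t))\xrightarrow{d}W(\Pi_i1_t-e^{-t})$, jointly with (1.2), for $i=1,2$.

Section 4(ii) recalls conditions which give E. Under E, the plotted difference $\sqrt{c_n}(\hat T_n-T_{n,i})(H(t))$ converges to $X_i(t)$. Hence ignoring the fit is conservative at $t$ exactly when $v_i(t)\le v_0(t)$.

For another asymptotically linear estimator of the scale, the limit in E is $a(t)W(g)$, with $g\in L^2(\mu)$ of mean zero. We call $g$ its influence function. For finitely dependent sequences, $W$ extends to $L^2(\mu)$ by continuity.

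**Theorem 2.1.** *There is a 1-dependent stationary sequence with an exactly GP marginal distribution, and a choice of levels, such that C1–C3 and E hold, but at $t=\log2$*
$$v_0(t)=0,\qquad v_1(t)>0,\qquad v_2(t)>0.$$
*Further, for every influence function $g\ne0$,*
$$0=v_0(t)<\operatorname{Var}\{X_0(t)-a(t)W(g)\}$$
*holds either for this sequence at $t=\log 2$, or for a similar 2-dependent sequence at $t=\log3$.*

In this example, intervals based on a consistent estimate of $v_0(t)$ have limiting coverage zero. The example exploits a dependence structure tuned to the levels. If $u_n,\sigma_n$ are replaced by $u_n+H(u)\sigma_n,\ e^{\gamma u}\sigma_n$, then $\rho(s,t)$ becomes $e^u\rho(s+u,t+u)$. The next condition says that this makes no difference.

**S** $\quad\rho(s+u,t+u)=e^{-u}\rho(s,t)$ for all $s,t,u\ge0$.

Define
$$L_\gamma f(t)=f(t)-(1+2\gamma)\int_0^te^{-(1+\gamma)(t-y)}f(y)\,dy.$$

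**Theorem 2.2.** *Suppose S holds. Then*

(i) *$X_1\overset d=L_\gamma X_0$ and $X_2\overset d=L_0L_\gamma X_0$, as processes on $[0,\infty)$;*

(ii) *$v_1(t)\le v_0(t)$ for all $t$.*

The operators in (i) do not depend on the clustering. They also show that the law of the fitted process on $[0,t]$ is determined by the law of $X_0$ on $[0,t]$, although the fit uses all the excesses. For independent data, Volterra transformations of fitted empirical processes go back to Khmaladze [8].

**Proposition 2.3.** *Among the finite moving maxima of Section 4(iii), which satisfy C1–C3, E and S, the following occur.*

(i) *If $t>0$ solves $e^{t/2}-1=(1-e^{-\gamma t})/\gamma$, then $v_1(t)/v_0(t)$ takes arbitrarily small values. Such a $t$ exists.*

(ii) *For some sequence there are $t,t'$ and $\zeta,\zeta'>0$ with*
$$P(|X_1(t)|\le\zeta,\ |X_1(t')|\le\zeta')<P(|X_0(t)|\le\zeta,\ |X_0(t')|\le\zeta').$$
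*The right hand side can be taken arbitrarily close to any given number in $(0,1)$.*

## 3. Fitting scale and shape

Let
$$b(t)=\int_0^t(u-1)e^{-\gamma(t-u)}du,\qquad\lambda(t)=\frac{\kappa\,b(t)}t,\qquad k_t(y)=e^{-y/2}\{y+\lambda(t)b(y)\},$$
and
$$\Delta(t)=-te^{-t/2}\Big\{k_t(t)+2\min_{0\le y\le t}k_t(y)\Big\}.\tag{3.1}$$
These functions depend only on $\gamma$. Lemma 6.3 shows that $\Delta$ has a single zero $t^*=t^*(\gamma)$ in $(0,\infty)$, where it changes from negative to positive, and that $t^*>6.25$.

**Theorem 3.1.** *Let $\gamma>-1/2$.*

(i) *If $t\le t^*$, then $v_2(t)\le v_0(t)$ for every sequence which satisfies S.*

(ii) *If $t>t^*$, there is a finite moving maximum sequence, satisfying C1–C3, E and S, with*
$$v_2(t)>(1+0.7\Delta(t))\,v_0(t)>v_0(t).$$

(iii) *If $t>t^*$, then for every sequence which satisfies S,*
$$v_2(t)\le\min\{1+2.4\Delta(t),\ 4/3\}\,v_0(t).$$

Thus the variance in (1.2) is conservative for all sequences satisfying S if and only if $T(x)\ge e^{-t^*}$. Beyond this point, $\Delta$ gives the largest possible relative increase up to an absolute factor.

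For $\gamma=0$ we have $b(y)=y^2/2-y$, and the minimum in (3.1) is found from a quadratic equation. The expression in braces is approximately $0.035$ at $t=9$ and $-0.012$ at $t=9.1$. Hence $9<t^*(0)<9.1$, and $e^{-t^*(0)}\approx1.1\times10^{-4}$.

## 4. Discussion of the conditions, examples, and use in plots

(i) *Condition S* is the homogeneity property used by Drees [2,3]. It holds if extremes do not cluster, since then $\rho(s,t)=e^{-(s\vee t)}$. It also holds for the covariances obtained for regularly varying sequences, such as those of [9, Corollary 2.5].

(ii) *Condition E* is taken from the literature. Drees [3, Section 2] proves a weighted Gaussian approximation of the tail quantile function. He assumes C2, C3, $r_n\log^2c_n=o(\sqrt{c_n})$, negligible bias, and the bound $EN_n(x,y)^4\le K\,EN_n(x,y)$ over the whole tail. The two likelihood equations are linearized from such an approximation, for $\gamma>-1/2$, in [4], and "the fit" means the solution considered there. The fit of the scale alone uses one of these equations.

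All our examples are finitely dependent and have exactly GP marginals. We let $r_n\to\infty$ slowly. A block count is then a sum of a fixed number of binomial variables with means tending to zero, which gives the fourth moment bound. There is no bias, and C2 is trivial. Thus only C3 has to be checked. If the range of dependence is $N$, it reduces to convergence of
$$\bar F(u_n)^{-1}\sum_{|i|\le N}P(\xi_0>u_n+x\sigma_n,\ \xi_i>u_n+y\sigma_n).\tag{4.1}$$

(iii) *Moving maxima.* Let $\psi_1,\dots,\psi_N>0$ have sum $\Psi$, and let $Z_i$ be i.i.d. unit Fréchet variables. Let $\xi_i$ be the increasing transform of $\max_j\psi_jZ_{i-j}$ which has a GP law. For any levels, (4.1) converges and gives
$$\rho(s,t)=\Psi^{-1}\sum_{i,j}\min(\psi_ie^{-s},\psi_je^{-t}).\tag{4.2}$$
So S holds. The *lattice sequence* with span $d$ and depth $J$ has the weight $e^{-jd}$ repeated $\lceil e^{jd/2}\rceil$ times, for $j=0,\dots,J-1$. These are the examples in Proposition 2.3 and Theorem 3.1(ii).

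(iv) *Pareto fits.* Fitting a Pareto tail by the Hill estimator amounts to fitting the scale, with $\gamma=0$, to the logarithms of the data. So Theorem 2.2 applies to it.

(v) *Probability plots.* Suppose S and E hold and both parameters are fitted. Pointwise intervals based on (1.2) then have at least their nominal limiting coverage wherever $T(x)\ge0.002$. At any fixed $x$, a nominal 95% interval has limiting coverage above 91%. The limits are taken with $x$ fixed, so the failure in Theorem 3.1(ii) concerns very large numbers of exceedances.

## 5. Finite point sets

The upper bounds in Theorem 3.1 come from the following deterministic inequality, applied to the exceedances in a block. Put $k_t(y)=0$ for $y<0$.

**Theorem 5.1.** *If $\lambda(t)\le1$, then $k_t>0$ on $(0,t]$. If $\lambda(t)>1$, then $k_t$ has a single positive zero $y_0<t$. In that case put*
$$m=-\min k_t,\qquad w(z)=\Big(1-\frac{z^2}{2y_0^2}\Big)1\{z\le y_0\}.$$
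*Then, for all real $t_1,\dots,t_N$ and all $\varphi_1,\dots,\varphi_N\ge0$,*
$$\sum_{i,j}\varphi_i\varphi_j\,k_t(t-|t_i-t_j|)\ \ge\ (k_t(t)-2m)\sum_{i,j}\varphi_i\varphi_j\,w(|t_i-t_j|).\tag{5.1}$$

The factor 2 corresponds to the two neighbours of a point in a lattice.

## 6. Proofs

We begin with Theorem 5.1.

**Lemma 6.1.** *If $I$ is an interval of length $\ell$ and the $\varphi_i$ are nonnegative, then*
$$\sum_{i,j}\varphi_i\varphi_j1\{t_i-t_j\in I\}\le\sum_{i,j}\varphi_i\varphi_j1\{|t_i-t_j|\le\ell\}.$$

**Proof.** Call the right hand side $A(\varphi)$. It is enough to show that
$$Q(\varphi,\varphi')=A(\varphi)+A(\varphi')-2\sum_{i,j}\varphi_i\varphi'_j1\{t_i-t_j\in I\}\ge0$$
for all nonnegative $\varphi,\varphi'$. Suppose $i\ne j$, $\varphi_i\varphi_j>0$ and $|t_i-t_j|\le\ell$. If mass is moved between $\varphi_i$ and $\varphi_j$, then $Q$ is affine in the amount moved. So one of the two masses can be reduced to zero without increasing $Q$.

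Repeating this for $\varphi$ and $\varphi'$, we may assume that the points in each support are more than $\ell$ apart. The relation $t_i-t_j\in I$ then pairs each point of one support with at most one point of the other. Now $2\varphi_i\varphi'_j\le\varphi_i^2+\varphi_j'^2$ gives $Q\ge0$. □

We have $b'(y)=y-1-\gamma b(y)$ and $b''(y)=(1+\gamma)e^{-\gamma y}$. By Taylor's formula,
$$\frac{b(y)}y=(1+\gamma)q(y)-1,\qquad q(y)=\int_0^y\Big(1-\frac uy\Big)e^{-\gamma u}du=y\int_0^1(1-u)e^{-\gamma yu}du.$$
Since $q'>0$, the ratio $b(y)/y$ increases from $-1$. Its limit is $1/\gamma$ if $\gamma>0$, and $\infty$ otherwise. Hence $\lambda$ is increasing and equals 1 at a single point $\bar t$.

Write $\lambda=\lambda(t)$ and $p(y)=y+\lambda b(y)$. If $0\le\lambda\le1$, then $p(y)>0$ because $b(y)>-y$. If $\lambda<0$, then $b<0$ on $(0,t]$, so again $p>0$ there. If $\lambda>1$, then $p$ is negative up to a point $y_0<t$ and positive after it. This proves the first assertions of Theorem 5.1.

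**Lemma 6.2.** *Suppose $\lambda>1$. Then*

(i) *$t>2$ and $k_t'(t)<0$, where the derivative is in $y$;*

(ii) *$y_0\le\min\{3,\,2/(1+\gamma)\}$ and $m\le2(\lambda-1)/(e(2+\gamma))$;*

(iii) *$t\ge5y_0/2$.*

**Proof.** (i) The equation for $b'$ gives
$$0<t\lambda'(t)=\kappa(t-1)-(1+\gamma t)\lambda(t).\tag{6.1}$$
At $\bar t$ the right hand side is $(1+\gamma)(\bar t-2)$, so $t>\bar t>2$. The same equation gives
$$p(t)/2-p'(t)=t(\lambda-1)^2/2+\lambda-1>0.$$

(ii) We claim that
$$-p(y)\le(\lambda-1)\,y\,\{1-(1+\gamma)y/2\},\qquad0<y<y_0.\tag{6.2}$$
For $\gamma\le0$ this follows from $q(y)\ge y/2$. For $\gamma\ge0$, the inequality $e^{-u}\ge(2-u)/(2+u)$, $u\ge0$, gives $q(y)\ge y/(2+\gamma y)$, that is,
$$-b(y)/y\le(2-y)/(2+\gamma y).\tag{6.3}$$
So on $(0,y_0)$ we have $0<-p(y)/y\le\lambda-1-(\lambda+\gamma)y/2$. Since $\gamma\lambda<\kappa$, we also have $\lambda+\gamma\ge(\lambda-1)(1+\gamma)$, and (6.2) follows.

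By (6.2), $y_0\le2/(1+\gamma)$ and $m\le(\lambda-1)\max_y ye^{-(2+\gamma)y/2}$, which is the stated bound. If $\gamma<0$, then $q(y)\ge y/2+|\gamma|y^2/6$. Thus $(1+\gamma)q(3)\ge\frac32(1-\gamma^2)>1$, so $b(3)>0$ and $y_0<3$.

(iii) Let $\gamma\ge0$. By (6.1) and $t>2$ we have $\lambda<t-1$. By (6.3) at $y_0$ we have $1/\lambda\le1-y_0/2$. Hence $(t-1)(2-y_0)>2$. Since $(5y/2-1)(2-y)\le8/5$ for all $y$, this forces $t>5y_0/2$.

Let $\gamma<0$. Then
$$\frac{q(t)}{q(y_0)}=\frac{1+\lambda/\kappa}{1-1/\lambda}>\frac{\lambda^2}{\kappa(\lambda-1)}\ge\frac4\kappa.$$
On the other hand, using $y_0\le3$ and $\max_\kappa\kappa e^{9(1-\kappa)/4}=\frac49e^{5/4}<\frac85$,
$$\frac{q(5y_0/2)}{q(y_0)}\le\frac52e^{3|\gamma|y_0/2}\le\frac52e^{9(1-\kappa)/4}<\frac4\kappa.$$
Since $q$ is increasing, (iii) follows. □

**Proof of Theorem 5.1.** The integral formula for second divided differences gives
$$p(y)=y(y-y_0)h(y),\qquad h(y)=\lambda(1+\gamma)\iint_{u,u'\ge0,\ u+u'\le1}e^{-\gamma(uy+u'y_0)}\,du\,du'.$$
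Here $(\log h)''$ is $\gamma^2$ times the variance of a variable with values in $[0,1]$. Lemma 6.2(ii) gives $|\gamma|y_0<2$, so
$$0\le(\log h)''\le\gamma^2/4\le y_0^{-2}.\tag{6.4}$$

We first bound the positive part of $k_t$. Let $0\le z\le y_0$, $u_1=z/t$ and $u_2=z/(t-y_0)$. By Lemma 6.2(i),
$$\frac12-(\log h)'(t)\ge\frac1t+\frac1{t-y_0}.$$
Convexity of $\log h$ therefore gives
$$k_t(t-z)/k_t(t)\ge(1-u_1)e^{u_1}(1-u_2)e^{u_2}.$$
By Lemma 6.2(iii), $u_1\le2z/(5y_0)$ and $u_2\le2z/(3y_0)$. The function $\{1-(1-u)e^u\}/u^2$ has positive Taylor coefficients and is less than $4/5$ at $u=2/3$. Since $\frac45(\frac4{25}+\frac49)<\frac12$, we obtain
$$k_t^+(t-z)\ge k_t(t)\,w(z),\qquad z\ge0.\tag{6.5}$$

Next consider the negative part. On $(0,y_0)$, by (6.4),
$$(\log(-k_t))''\le-y^{-2}-(y_0-y)^{-2}+y_0^{-2}\le-7y_0^{-2}.$$
So for $0<s<m$ the set $\{-k_t\ge s\}$ is an interval, of length $\ell(s)<y_0$. One of its endpoints is at distance at least $\ell(s)/2$ from the minimizer of $k_t$. Hence
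$$s\le m\exp\{-\tfrac78\ell(s)^2/y_0^2\}\le m\,w(\ell(s)),$$
where we used $e^{-7u/8}\le1-u/2$ on $[0,1]$. In particular, $z\le\ell(s)$ implies $s\le m\,w(z)$. Apply Lemma 6.1 once for each sign of $t_i-t_j$, and integrate over $s$. This gives
$$\sum_{i,j}\varphi_i\varphi_jk_t^-(t-|t_i-t_j|)\le2\int_0^m\sum_{i,j}\varphi_i\varphi_j1\{|t_i-t_j|\le\ell(s)\}\,ds\le2m\sum_{i,j}\varphi_i\varphi_jw(|t_i-t_j|).$$
Together with (6.5) this proves (5.1). □

**Lemma 6.3.** *There is a $t^*>6.25$ such that $\Delta<0$ on $(0,t^*)$, $\Delta(t^*)=0$, and $\Delta>0$ on $(t^*,\infty)$. Further, $\Delta\le4\kappa/(e^2(2+\gamma)^2)$.*

**Proof.** For $t\le\bar t$ we have $\Delta(t)<0$ by Theorem 5.1. For $t>\bar t$, the function $k_t(y)/\lambda=e^{-y/2}(y/\lambda+b(y))$ decreases in $t$ for fixed $y$. Hence $m/\lambda$ is positive and increasing in $t$. By Lemma 6.2(i), $k_t(t)/\lambda$ is strictly decreasing, and it tends to zero because $b(t)=o(e^{t/2})$. So the continuous function $k_t(t)-2m$ changes sign exactly once.

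Now $k_t(t)=te^{-t/2}(1+\lambda^2/\kappa)$. By Lemma 6.2(ii) and the Cauchy–Schwarz inequality,
$$\frac{2m}{1+\lambda^2/\kappa}\le\frac{8(\lambda-1)}{e(3+\kappa)(1+\lambda^2/\kappa)}\le\frac{8(\lambda-1)}{e(\lambda+\sqrt3)^2}\le\frac2{e(1+\sqrt3)}<0.27.$$
Since $te^{-t/2}>0.27$ on $[2,6.25]$, we get $t^*>6.25$. Finally, with $s=te^{-t/2}$,
$$\Delta(t)=2ms-(1+\lambda^2/\kappa)s^2\le\kappa m^2/\lambda^2,$$
and Lemma 6.2(ii) gives the last assertion. □

We now pass from point sets to the limit covariance. Write $U_zf=f(\cdot+z)$.

**Lemma 6.4.** *Suppose S holds. There is a finite measure $\pi$ on $[0,\infty)$ with the following properties.*

(i) *For $f,g$ in the span of $\mathcal S_2$ and the functions $1_t$,*
$$\operatorname{Cov}(W(f),W(g))=\frac12\int\{\langle f,U_zg\rangle+\langle g,U_zf\rangle\}\,\pi(dz).$$

(ii) *Let $\chi$ be continuous with compact support in $[0,\infty)$. If $\sum_{i,j}\varphi_i\varphi_j\chi(|t_i-t_j|)\ge0$ for all finite families of points and nonnegative weights, then $\int\chi(z)e^{z/2}\pi(dz)\ge0$.*

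**Proof.** Pass to a subsequence along which $r_n\bar F(u_n)\to\tau<\infty$. Let $t_i=H^{-1}((\xi_i-u_n)/\sigma_n)$, for those $i\le r_n$ for which this is defined and positive. Put
$$R_n=\frac1{r_n\bar F(u_n)}\,E\sum_{i,j}\delta_{(t_i,t_j)}.$$
For a bounded rectangle $B=(s,s']\times(t,t']$, let $R(B)$ be the increment of $\rho$ over $B$. By C3 and (1.1),
$$R_n(B)\to R(B)+\tau(\mu\otimes\mu)(B).\tag{6.6}$$
The limit is nonnegative. Applying this to $B+(u,u)$ and using S gives $R(B)\ge-\tau e^{-u}$ for all $u$, so $R(B)\ge0$. Also, $\rho$ is continuous and $|\rho(s,t)|\le\rho(0,0)e^{-(s+t)/2}$. Hence $\rho$ is the joint survival function of a finite symmetric measure $R$ on $(0,\infty)^2$.

Let $\pi$ be the image of $R$ under $(s,t)\mapsto|s-t|$. By S, the image of $R$ under $(s,t)\mapsto(s\wedge t,|s-t|)$ is $\mu\otimes\pi$. The bound on $\rho$ and Fubini's theorem give $\operatorname{Cov}(W(f),W(g))=\iint f(s)g(t)\,R(ds,dt)$. This proves (i).

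For (ii), use the weights $\varphi_i=e^{t_i/2}1\{t_i\le L\}$ and take expectations. The integral of $e^{(s+t)/2}\chi(|s-t|)$ over $(0,L]^2$ with respect to $R_n$ is then nonnegative. The integrand is uniformly continuous, so (6.6) gives
$$\int\chi(z)e^{z/2}(L-z)_+\,\pi(dz)\ge-4\tau\sup|\chi|.$$
Divide by $L$ and let $L\to\infty$. □

Let $K_i(s,t)=\langle1_s-\Pi_i1_s,1_t\rangle$, with $K_i=0$ if either argument is nonpositive. This is the covariance of $X_i$ for independent data.

**Lemma 6.5.** *Under S, for $i=0,1,2$,*
$$\operatorname{Cov}(X_i(s),X_i(t))=\frac12\int\{K_i(s,t-z)+K_i(s-z,t)\}\,\pi(dz).\tag{6.7}$$
*For $s,t\ge0$ we have $K_0(s,t)=e^{-(s\vee t)}-e^{-s-t}$ and*
$$K_1(s,t)=K_0(s,t)-a(s)a(t),\qquad K_2(s,t)=K_0(s,t)-e^{-s-t}\{st+\kappa b(s)b(t)\}.\tag{6.8}$$

**Proof.** The space $\mathcal S_i$ is invariant under $U_z$, and $1_s-\Pi_i1_s$ is orthogonal to it. Since $U_z1_t=1_{t-z}$,
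$$\langle1_s-\Pi_i1_s,\ U_z(1_t-\Pi_i1_t)\rangle=K_i(s,t-z).\tag{6.9}$$
Thus (6.7) follows from Lemma 6.4(i). The formulas for $K_0$ and $K_1$ are immediate.

For $K_2$, put $\phi_2=\sqrt\kappa(b-b')\in\mathcal S_2$, so that $\langle\phi_2,1_t\rangle=\sqrt\kappa\,e^{-t}b(t)$. The Laplace transform of $\phi_2$ is $\sqrt\kappa(1-s)^2/(s^2(s+\gamma))$. Its double zero at $s=1$ shows that $\phi_2$ is orthogonal to $1$ and $u$. Its modulus on $\operatorname{Re}s=1/2$ is $\sqrt\kappa/|s+\gamma|$, so $\phi_2$ has norm one by Plancherel's theorem. Hence $1,\ u-1,\ \phi_2$ is an orthonormal basis of $\mathcal S_2$. Since $\langle u-1,1_t\rangle=te^{-t}$, (6.8) follows. □

**Proof of Theorem 2.2.** By Lemma 6.5,
$$v_0(t)-v_1(t)=a(t)\int_{[0,t]}a(t-z)\,\pi(dz)\ge0,$$
which is (ii).

For (i), denote Laplace transforms by hats, with arguments $\alpha,\beta>0$. The operator $L_\gamma$ multiplies transforms by $l_\gamma(\alpha)=(\alpha-\gamma)/(\alpha+1+\gamma)$. We have
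$$\hat K_0=\frac1{(\alpha+1)(\beta+1)(\alpha+\beta+1)},\qquad\hat a(\alpha)=\frac{\sqrt\kappa}{(\alpha+1)(\alpha+1+\gamma)}.$$
The identity $(\alpha+1+\gamma)(\beta+1+\gamma)-\kappa(\alpha+\beta+1)=(\alpha-\gamma)(\beta-\gamma)$ then gives $\hat K_1=l_\gamma(\alpha)l_\gamma(\beta)\hat K_0$.

The case $\gamma=0$ shows that $K_0(s,t)-ste^{-s-t}$ has transform $l_0(\alpha)l_0(\beta)\hat K_0$. The transform of $\sqrt\kappa e^{-t}b(t)$ is $-l_0\hat a$. Hence $\hat K_2=l_0(\alpha)l_0(\beta)\hat K_1$.

By (6.7), the covariance of $X_i$ has transform $\frac12(\hat\pi(\alpha)+\hat\pi(\beta))\hat K_i$, so the same two relations hold for these covariances. They are bounded and continuous, and the processes are centered Gaussian. This proves (i). □

For a moving maximum, (4.2) gives
$$e^{z/2}\pi(dz)=\Psi^{-1}\sum_{i,j}\sqrt{\psi_i\psi_j}\;\delta_{|\log(\psi_i/\psi_j)|}(dz).$$
Since $\lceil e^{jd/2}\rceil e^{-jd/2}\to1$, the lattice sequences with span $d$ satisfy
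$$\frac\Psi J\,e^{z/2}\pi(dz)\to\delta_0+2\sum_{l\ge1}\delta_{ld},\qquad J\to\infty,\tag{6.10}$$
atom by atom. Only finitely many atoms contribute to (6.7), so we may pass to this limit there.

**Proof of Theorem 3.1.** Lemma 6.5 gives
$$\begin{aligned}e^{3t/2}v_0(t)&=\int_{[0,t]}2\sinh\Big(\frac{t-z}2\Big)e^{z/2}\pi(dz),\\ e^{3t/2}\{v_0(t)-v_2(t)\}&=\int_{[0,t]}t\,k_t(t-z)\,e^{z/2}\pi(dz).\end{aligned}\tag{6.11}$$

(i) If $t\le t^*$, Theorem 5.1 shows that $\chi(z)=k_t(t-z)$ satisfies the hypothesis of Lemma 6.4(ii). So the second integral in (6.11) is nonnegative.

(ii) Let $y^*\in(0,y_0)$ minimize $k_t$, and take the lattice sequences with span $d=t-y^*$. By Lemma 6.2(iii), $2d>t$, so only the atoms at $0$ and $d$ contribute. By (6.10) and (6.11), as $J\to\infty$,
$$\frac{v_2(t)}{v_0(t)}-1\to\frac{e^{t/2}\Delta(t)}{2\sinh(t/2)+4\sinh(y^*/2)}\ge\frac{\Delta(t)}{1+2e^{(y^*-t)/2}}.\tag{6.12}$$
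Since $y^*<3$ and $t>6.25$, the last expression exceeds $0.7\Delta(t)$.

(iii) For $z\le y_0$ we have $1-e^{-(t-z)}>0.96$. Also,
$$\max_{z\ge0}(1-z^2/18)e^{z/2}<2.3,\qquad\max_{z\ge0}(1-z^2/8)e^{z/2}<1.53.$$
Recall that $y_0\le3$, and that $y_0\le2$ if $\gamma\ge0$. It follows that
$$e^{t/2}w(z)\le2C\sinh((t-z)_+/2),\qquad z\ge0,$$
with $C=2.4$ for $\gamma<0$ and $C=1.6$ for $\gamma\ge0$. By (5.1), Lemma 6.4(ii) therefore applies to
$$\chi(z)=t\,k_t(t-z)+2C\Delta(t)\sinh((t-z)_+/2).$$
With (6.11) this gives $v_2(t)\le(1+C\Delta(t))v_0(t)$.

Finally, $\kappa/(2+\gamma)^2$ is at most $1/4$ for $\gamma<0$, and at most $1/3$ for all $\gamma$. So Lemma 6.3 gives
$$C\Delta(t)\le e^{-2}\max\{2.4,\ 1.6\cdot4/3\}<1/3.\qquad\square$$

**Proof of Proposition 2.3.** (i) Use lattice sequences, and let $J\to\infty$ and then $d\to0$. By (6.7) and (6.10), $v_1(t)/v_0(t)\to I_1/I_0$, where
$$I_i=\int_0^te^{-z/2}K_i(t,t-z)\,dz=\frac12\Big(\int_0^\infty(1_t-\Pi_i1_t)(u)\,e^{-u/2}du\Big)^2.$$
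The second equality follows from (6.9). The last integral equals $2e^{-t}(e^{t/2}-1)>0$ for $i=0$. For $i=1$ it equals
$$2e^{-t}\{e^{t/2}-1-(1-e^{-\gamma t})/\gamma\}.$$
This is negative for small $t$ and positive for large $t$, so it has a zero.

(ii) Fix $t$, take $d>t$ and put $t'=t+d$. For $i=0,1$, after multiplication by $\Psi/J$, the two variances and the covariance of $X_i(t),X_i(t')$ converge, as $J\to\infty$, to
$$K_i(t,t),\qquad K_i(t',t')+2e^{-d/2}K_i(t',t),\qquad K_i(t,t')+e^{-d/2}K_i(t,t).$$
Next let $d\to\infty$, and use $a(s)=o(e^{-s/2})$. This gives
$$\sqrt{\Psi/J}\,\big(e^{t/2}X_i(t),\ e^{t'/2}X_i(t')\big)\xrightarrow{d}(B_{1-\epsilon_i},B_1),$$
where $B$ is a standard Brownian motion, $\epsilon_0=e^{-t}$ and $\epsilon_1=e^{-t}+e^ta(t)^2$.

Fix $\zeta>0$. Conditioning on $B_{1-\epsilon}$ shows that
$$P(|B_{1-\epsilon}|\le\zeta,\ |B_1|\le\zeta)=P(|B_1|\le\zeta)-(C_\zeta+o(1))\sqrt\epsilon,\qquad\epsilon\to0,$$
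with $C_\zeta>0$. As $t\to\infty$ both $\epsilon_i$ tend to zero, while $\epsilon_1/\epsilon_0=1+e^{2t}a(t)^2$ is increasing and exceeds one. So for large $t$ the probability is strictly smaller for $i=1$ than for $i=0$. The strict inequality persists for large finite $d$ and $J$. Since $\zeta$ is arbitrary, (ii) follows. □

## 7. Epilogue: The largest increase

The point $t^*$ is exact, but we do not claim that the constant $4/3$ is. For $\gamma=0$ and $t=12$ we have $k_t(t)<0.774$ and $k_t(0.65)<-1.115$, so (6.12) gives a ratio above $1.04$. The best constant valid for all $\gamma>-1/2$, all $t$ and all sequences satisfying S therefore lies between $1.04$ and $4/3$. We have not determined it.

## Appendix. A sequence which satisfies C1–C3, but for which fitting turns a zero variance into a positive one

We prove Theorem 2.1. The idea is to make each cluster a stratified sample from the tail.

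Fix $N\in\{2,3\}$ and put $\alpha_j=2^{-j^2}$ for $j\ge0$. Generate a random vector as follows. Choose one of the intervals $(\alpha_{j+1},\alpha_j]$, with probability equal to its length, and split it into $N$ equal cells. Draw one uniform point from each cell, independently, and list the points in uniformly random order. Each coordinate is then uniform on $(0,1)$.

Let $(A_{i,1},\dots,A_{i,N})$, $i\in\mathbb Z$, be independent copies of this vector. For a GP d.f. $F$ with shape $\gamma$, set
$$V_i=\min_{1\le l\le N}A_{i-l,l},\qquad\xi_i=\bar F^{-1}\big(1-(1-V_i)^N\big).$$
This sequence is stationary and $(N-1)$-dependent, with marginal d.f. $F$. Let $j=j(n)\to\infty$ so slowly that $n\alpha_j\to\infty$. Choose $u_n$ so that $\{\xi_i>u_n\}=\{V_i<\alpha_j\}$, and $\sigma_n$ so that $T_n=T$. Then $\bar F(u_n)\sim N\alpha_j$.

Let $M(y)=\#\{l:A_{0,l}<y\alpha_j\}$. Different vectors are independent, so for $0<y,y'\le2$,
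$$\sum_{|i|\le N}P(V_0<y\alpha_j,\ V_i<y'\alpha_j)=E\,M(y)M(y')+O(\alpha_j^2).$$
The interval $(\alpha_{j+1},\alpha_j]$ is chosen with probability asymptotic to $\alpha_j$. The intervals closer to zero have total probability $o(\alpha_j)$. For large $j$, any other interval contributes at most one point below $2\alpha_j$. Hence, if $Y_l$ are independent and uniform on $((l-1)/N,l/N)$,
$$\frac{E\,M(y)M(y')}{N\alpha_j}\to\frac1NE\big[\#\{l:Y_l<y\}\,\#\{l:Y_l<y'\}\big]+(y\wedge y'-1)_+.$$
Thus (4.1) converges, also slightly below the level $u_n$. By Section 4(ii), C1–C3 and E hold. Further, for $f\in L^2(\mu)$,
$$\operatorname{Var}W(f)=\frac1NE\Big(\sum_{l=1}^Nf(-\log Y_l)\Big)^2.$$
If $f$ has mean zero, so has the sum, and therefore
$$\operatorname{Var}W(f)=\frac1N\sum_{l=1}^N\operatorname{Var}f(-\log Y_l).\tag{A.1}$$
This vanishes if and only if $y\mapsto f(-\log y)$ is a.e. constant on each of the $N$ cells of $(0,1)$.

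For $t=\log N$, the function $1_t-e^{-t}$ is constant on the cells, so $X_0(t)=0$. It follows that $X_i(t)=-W(\Pi_i1_t-e^{-t})$ for $i=1,2$. The function $\Pi_i1_t-e^{-t}$ is analytic and has mean zero. It is nonzero, since its inner product with $\phi_1$ is $a(t)>0$. By (A.1), $v_i(t)>0$. For example, if $N=2$ and $\gamma=0$, then $v_1(\log2)=\frac14(\log2)^2(1-(\log2)^2)\approx0.062$.

Finally, for an influence function $g$, the variance at $t=\log N$ is $a(t)^2\operatorname{Var}W(g)$. If this vanished for both $N=2$ and $N=3$, then $g(-\log y)$ would be constant on the halves and on the thirds of $(0,1)$. It would then be constant, and hence zero. □
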